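\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\SW}{\mathrm{SW}}
\newcommand{\Rev}{\mathrm{Rev}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}
\newenvironment{proofof}[1]{\par\noindent{\it Proof of #1:}}{\qed}

\begin{document}

\title{The Best Coarse Equilibrium of Simultaneous First Price Auctions: A Tight $\sqrt m$ Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Suppose that $m$ items are sold in separate first price auctions to bidders
with complete information and arbitrary monotone valuations. We prove that
some coarse correlated equilibrium obtains an $\Omega(1/\sqrt m)$ fraction of
the optimal welfare, and even of the fractional optimum. Bids are multiples of
$\delta$, ties are broken item by item, and there is an additive loss of
$m\delta$. With continuous bids the guarantee holds for $\epsilon$-equilibria,
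for every $\epsilon>0$. The previous guarantee was $\Omega(1/m)$. The
{\tt AND}-{\tt OR} game matches the new one, so it is the worst market up to a
constant factor. An approximate equilibrium of this quality can be found with
polynomial communication. If every bidder is supermodular or subadditive, bids
are discrete and ties follow priority orders, a mixed Nash equilibrium already
achieves such a guarantee.
\end{abstract}

\section{Introduction}

When items are complements, a market may have no Walrasian equilibrium.
Hassidim, Kaplan, Mansour and Nisan \cite{HKMN11} proposed to study such a
market through the game in which every item is sold in its own first price
auction. Pure equilibria of this game correspond to Walrasian equilibria
\cite{Bik99,HKMN11} and are efficient. Randomized equilibria can be
inefficient, but with $m$ items they lose at most a factor of $O(m)$
\cite{HKMN11}.

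The basic example is the {\tt AND}-{\tt OR} game, in which one bidder needs all
the items and the other needs any one of them. For two items, the same authors
showed that its equilibrium outcome is essentially unique when no Walrasian
equilibrium exists \cite{HKMN12}. For $m$ items and suitable values,
\emph{every} mixed Nash equilibrium loses a factor of
$\Omega(\sqrt{m/\log m})$ \cite{HKMN11}. So this loss cannot be avoided by
selecting a better equilibrium. It is natural to ask whether richer valuations
can force a larger loss, or whether this small game is already the worst case.
Both the gap between the two bounds and the study of coarse correlated
equilibria, which are the outcomes of no-regret play, are among the open
directions of \cite{HKMN11}.

We answer the question for coarse correlated equilibria. For arbitrary monotone
valuations and any number of bidders, the best such equilibrium is within a
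factor $O(\sqrt m)$ of the optimum of the configuration linear program, up to
an additive term that vanishes with the bid increment
(Theorem~\ref{thm:main}). The {\tt AND}-{\tt OR} game shows that this is tight.
An approximate equilibrium with this guarantee can be found with polynomial
communication (Theorem~\ref{thm:comm}). No protocol with polynomial
communication achieves a better exponent, even if it ignores incentives
\cite{Nis02}. We also show that correlation between the bidders is unnecessary
when each of them is either supermodular, like {\tt AND}, or subadditive, like
{\tt OR}. With discrete bids and priority tie breaking, such a market has a
mixed Nash equilibrium within $O(\sqrt m)$ of the optimum, again up to an
additive term (Theorem~\ref{thm:nash}). For general valuations our result
concerns coarse equilibria only. We make no claim there about Nash equilibria
or about correlated equilibria in the stronger sense of Aumann.

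\smallskip
\noindent{\bf Related Work:}
Most work on this auction bounds the \emph{worst} equilibrium. The loss is at
most $e/(e-1)$ for fractionally subadditive bidders \cite{ST13} and at most $2$
for subadditive bidders \cite{FFGL13}, and both bounds are tight \cite{CKST16}.
Feige et al.\ \cite{FFILS15} proved a bound of $2k$ for complements of degree
$k$, which is $2m$ in general. Roughgarden \cite{Rou14} derived lower bounds on
worst equilibria from communication complexity. For a single item, Feldman,
Lucier and Nisan \cite{FLN16} studied coarse equilibria, and Jin and Lu
\cite{JL23} studied the best Bayesian equilibrium. We know of no earlier
guarantee better than $O(m)$ for the best equilibrium in either of our two
settings.

Coarse equilibria are due to Moulin and Vial \cite{MV78}. Our proof follows the
outline of the existence proof of Hart and Schmeidler \cite{HS89}, which
answers any proposed deviations with a product distribution. The new step is a
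correlated answer that also secures welfare or revenue. Bidding a fresh sample
of the prices is an idea of Feldman et al.\ \cite{FFGL13}, who use it as a
deviation. We use such samples in the equilibrium itself.
Lemma~\ref{lem:lottery} is the standard rounding by small and large bundles;
see \cite{BN09,LS11} for related uses. Maximally correlated bids, and the fact
that they are dominant for {\tt AND}, come from \cite{HKMN12}.

\section{Model and Preliminaries}\label{sec:model}

There is a set $M$ of $m$ items and there are $n\ge2$ bidders. Bidder $i$ has a
monotone valuation $v_i$ with $v_i(\emptyset)=0$. She submits a vector $b_i$ of
nonnegative bids. Each item goes to a highest bidder, who pays her bid, and the
utility $u_i$ is value minus payment. For a vector $z$ we write
$z(S)=\sum_{j\in S}z_j$.

Except where continuous bids are mentioned, bids are multiples of some
$\delta>0$. As in \cite{HKMN12}, tie breaking is \emph{item by item}: the
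winner of an item is a function of the bids on that item and of a random seed.
The seeds are independent of the bids and of each other. In a \emph{priority
rule}, the seed is an ordering of the bidders and a tie goes to the first tied
bidder. Fixed orders and uniform tie breaking are examples. Whenever we compare
two bids we use the same seeds.

A distribution $\mu$ over bid profiles is an \emph{$\epsilon$-coarse correlated
equilibrium} ($\epsilon$-CCE) if, for every bidder $i$ and every bid vector $x$,
\[
\E_{b\sim\mu}\,u_i(b)\ \ge\ \E_{b\sim\mu}\,u_i(x,b_{-i})-\epsilon .
\]
For $\epsilon=0$ it is a CCE, and a CCE that is a product distribution is a
mixed Nash equilibrium. One can think of a mediator who draws $b$ and bids on
behalf of the bidders who agree in advance to follow it. Let $\SW(\mu)$ and
$\Rev(\mu)$ be the expected welfare and revenue. A bidder can always bid zero,
so every $\epsilon$-CCE satisfies
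\begin{equation}\label{eq:rev}
\Rev(\mu)\le\SW(\mu)+n\epsilon .
\end{equation}

Let $V=\max_i v_i(M)$, and let $H$ be the least multiple of $\delta$ with
$H\ge V$. Lowering a bid that exceeds $H$ to $H$ never hurts. It is therefore
enough to check deviations in the finite set $\B=\{0,\delta,\dots,H\}^M$.

Let $\OPT$ be the optimal welfare. Our benchmark is the value $\OPT^*\ge\OPT$
of the configuration linear program
\[
\max\sum_{i,S}y_{i,S}\,v_i(S)\quad\text{s.t.}\quad
\sum_S y_{i,S}\le1\ \ \forall i,\qquad
\sum_{i}\sum_{S\ni j}y_{i,S}\le1\ \ \forall j,\qquad y\ge0 .
\]
We fix an optimal solution $y$.

In the {\tt AND}-{\tt OR} game, {\tt AND} has value $1$ for $M$ and $0$ for
other sets, and {\tt OR} has value $v$ for every nonempty set. The following
claim is the lower bound of \cite{HKMN11}, for coarse equilibria and without
the logarithm.

\begin{proposition}\label{prop:lower}
Let $v=1/\sqrt m$, so that $\OPT=1$. Let bids be continuous or let
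$\delta\le1/m$. Under any tie breaking rule, every $\epsilon$-CCE of the
{\tt AND}-{\tt OR} game has welfare at most $8/\sqrt m+4\epsilon\sqrt m$.
\end{proposition}

\begin{proof}
Let $p$ be the probability that {\tt AND} wins all the items and let $R$ be the
revenue. The welfare is at most $p+v$, so $R\le p+v+2\epsilon$. Suppose that
{\tt OR} deviates by bidding an amount in $[2/m,3/m]$ on one uniformly random
item. The expected bid of {\tt AND} on that item is at most $R/m$, so {\tt OR}
loses it with probability at most $R/2$. Hence
$v(1-p)\ge v(1-R/2)-3/m-\epsilon$. The two inequalities give
$p\le7/\sqrt m+4\epsilon\sqrt m$. \qed
\end{proof}

\section{A Good Coarse Equilibrium in Every Market}\label{sec:main}

Our main result is that no market is worse than this one by more than a
constant factor.

\begin{theorem}\label{thm:main}
For all monotone valuations, every $\delta>0$ and every item by item tie
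breaking rule, there is a CCE $\mu$ with
\[
\SW(\mu)\ \ge\ \frac{\OPT^*}{192\sqrt m}-m\delta .
\]
\end{theorem}

We first describe the plan of the proof. A bidder who needs many items can be
blocked by a high bid on one random item, since she has to outbid it on all of
them. Such a high bid is rarely contested. It can still be worth making, if the
rest of its maker's bundle is unusually valuable exactly when the bid is
contested. The mediator removes this reason by placing a floor under all bids.
The floor is the maximum of two independent samples of the prices, so an event
concerning one sample leaves the other sample in place. High bids can then be
lowered without loss, and large bundles become affordable. Someone must buy the
items that are left at the floor. This is paid for by occasionally allocating
valuable bundles.

Section~\ref{sec:lottery} chooses these bundles. Section~\ref{sec:answer}
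defines the mediator's answer to an arbitrary profile of mixed strategies.
Sections~\ref{sec:trim} and~\ref{sec:floor} show that each bidder likes the
answer at least as much as her own strategy. Section~\ref{sec:complete} applies
this to the strategies proposed by a no-regret algorithm. Throughout this
section,
\[
\kappa=\frac1{8\sqrt m}.
\]

\subsection{A Lottery that Uses Each Item Rarely}\label{sec:lottery}

\begin{lemma}\label{lem:lottery}
There are random disjoint sets $A_1,\dots,A_n$ such that every item lies in
$\bigcup_iA_i$ with probability at most $\kappa$, and
\[
\Gamma:=\E\sum_iv_i(A_i)\ \ge\ \tfrac34\,\kappa\,\OPT^* .
\]
\end{lemma}

\begin{proof}
Independently for each $i$, let $T_i=S$ with probability $\kappa y_{i,S}$, and
let $T_i=\emptyset$ with the remaining probability. Call a set large if it has
more than $\sqrt m$ items. Put $A_i=T_i$ if no other $T_l$ is large, and $T_i$
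is either large or disjoint from all other $T_l$. Otherwise put
$A_i=\emptyset$. These sets are disjoint, and each item is used with
probability at most $\kappa$.

Condition on $T_i=S$. The total $y$-weight of large sets is at most $\sqrt m$,
so some other $T_l$ is large with probability at most $\kappa\sqrt m=1/8$. If
$S$ is not large, some other $T_l$ meets it with probability at most
$\kappa|S|\le1/8$. Hence $A_i=S$ with probability at least $3/4$. \qed
\end{proof}

We fix this lottery and set
\[
w=\Gamma/9-m\delta .
\]

\subsection{Answering a Profile of Mixed Strategies}\label{sec:answer}

\begin{proposition}\label{prop:answer}
For every product distribution $\sigma=\sigma_1\times\dots\times\sigma_n$ on
$\B^n$ there is a distribution $\mu$ over bid profiles such that
\begin{enumerate}
\item[(a)] $\E_{b\sim\mu}\,u_i(b)\ge\E_{x\sim\sigma_i}\E_{b\sim\mu}\,u_i(x,b_{-i})$
for every bidder $i$;
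\item[(b)] $\SW(\mu)+\Rev(\mu)\ge w$.
\end{enumerate}
All bids under $\mu$ are at most $H+16\kappa\max(w,0)+5\delta$.
\end{proposition}

We construct $\mu$ here and verify (a) and (b) in the next two subsections.
Let $P$ be the random vector of winning bids under $\sigma$, and let
$R=\E P(M)=\Rev(\sigma)$. Define
\[
\varphi_i(x)=\E\,v_i(\{j: x_j>P_j\}),\qquad
\Phi=\sum_i\E_{x\sim\sigma_i}\varphi_i(x).
\]
A bid that exceeds all the bids of a profile on item $j$ wins $j$ against the
other bidders of that profile. Hence $\Phi\le\SW(\sigma)$.

If $\Phi+R\ge w$, take $\mu=\sigma$. Then (a) holds with equality and (b) holds
as well. From now on we assume $\Phi+R<w$, so that
\[
\Phi<w\qquad\text{and}\qquad R<w .
\]

\paragraph{Trimmed bids.}
Let $r_j$ be the least nonnegative multiple of $\delta$ with
$\Pr[P_j>r_j]\le\kappa$. If $r_j>0$ then $\Pr[P_j\ge r_j]>\kappa$, so in all
cases $r_j\le\E P_j/\kappa$. Put $q_j=r_j+3\delta$. The \emph{trimmed} version
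of a bid $x$ of bidder $i$ is
\[
\tilde x_j=\begin{cases}
q_j&\text{if }x_j>q_j+8\kappa\,\varphi_i(x),\\
x_j&\text{otherwise.}\end{cases}
\]
Thus $\tilde x\le x$ and $\tilde x_j\le q_j+8\kappa\varphi_i(x)$.

\paragraph{Surpluses.}
Let $\pi_j$ be the least multiple of $\delta$ that exceeds $q_j+16\kappa w$,
and let $e_j=2\E P_j+2\delta$. Since $16\kappa^2m=1/4$ and $\kappa\le1/8$,
\[
\kappa\,\pi(M)\le R+16\kappa^2mw+4\kappa m\delta\le\tfrac54w+\tfrac12m\delta,
\qquad e(M)\le2w+2m\delta .
\]
Define the \emph{surplus} of bidder $i$ as
\begin{equation}\label{eq:surplus}
s_i=\E\Big[\tfrac12v_i(A_i)-\pi(A_i)-e(A_i)\Big]-\E_{x\sim\sigma_i}\varphi_i(x).
\end{equation}
Let $I=\{i:s_i>0\}$ and $s=\sum_{i\in I}s_i$. Using Lemma~\ref{lem:lottery} and
$\Gamma/2=\frac92(w+m\delta)$, we get
\begin{equation}\label{eq:total}
s\ \ge\ \sum_is_i\ \ge\ \frac\Gamma2-\kappa\pi(M)-\kappa e(M)-\Phi
\ \ge\ 2w+2m\delta\ \ge\ e(M).
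\end{equation}
In particular $I$ is not empty.

\paragraph{The distribution $\mu$.}
The mediator draws the following, all independently:
\begin{itemize}
\item a bid $x_i\sim\sigma_i$ for every bidder $i$;
\item two copies $P'$ and $P''$ of $P$;
\item the sets $(A_1,\dots,A_n)$ of Lemma~\ref{lem:lottery};
\item a \emph{sponsor}, who is bidder $i\in I$ with probability $s_i/s$.
\end{itemize}
An item is \emph{reserved} if it lies in $A_i$ for some $i\in I$, and then its
\emph{owner} is $i$. The owner of every other item is the sponsor. The
\emph{floor} of item $j$ is
\[
f_j=\begin{cases}
\max(P'_j+\delta,\ P''_j+\delta,\ \pi_j)&\text{if $j$ is reserved,}\\
\max(P'_j+\delta,\ P''_j+\delta)&\text{otherwise.}\end{cases}
\]
The bids are
\[
b_{ij}=\begin{cases}
\max(\tilde x_{ij},\ f_j+\delta)&\text{if $i$ is the owner of $j$,}\\
\max(\tilde x_{ij},\ f_j)&\text{otherwise.}\end{cases}
\]
Since $r_j\le H$, these bids obey the bound stated in
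Proposition~\ref{prop:answer}. Note that $b_{-i}$ is independent of $x_i$.

Let $S_i(x)$ be the set that bidder $i$ wins by bidding $x$ against $b_{-i}$.
There is at least one other bidder, and he bids at least the floor on every
item. Therefore
\begin{equation}\label{eq:mask}
S_i(x)\subseteq\{j:x_j>P'_j\}\qquad\text{and}\qquad
S_i(x)\subseteq\{j:x_j>P''_j\}.
\end{equation}

\subsection{Trimming Does Not Hurt}\label{sec:trim}

\begin{lemma}\label{lem:trim}
For every bidder $i$ and every fixed $x\in\B$,
$\E\,u_i(\tilde x,b_{-i})\ge\E\,u_i(x,b_{-i})$.
\end{lemma}

\begin{proof}
Let $D_j$ be the event that some other bidder bids at least $q_j$ on item $j$.
It is contained in the union of the four events
\[
P'_j>r_j,\qquad P''_j>r_j,\qquad \max_{l\ne i}x_{lj}>r_j,\qquad
j\in\textstyle\bigcup_lA_l .
\]
Indeed, if none of them occurs, all other bids on $j$ are at most
$r_j+2\delta<q_j$. Each of the four events has probability at most $\kappa$.
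The first is independent of $P''$ and the other three are independent of $P'$.
For each event, use \eqref{eq:mask} with a sample that is independent of it.
Since $v_i$ is monotone, this gives
\begin{equation}\label{eq:key}
\E\big[v_i(S_i(x))\,\one_{D_j}\big]\le4\kappa\,\varphi_i(x),
\qquad \Pr[D_j]\le4\kappa\le\tfrac12 .
\end{equation}

Let $J$ be the set of items on which $\tilde x$ differs from $x$. If no $D_j$
with $j\in J$ occurs, the two bids win the same set. By \eqref{eq:key},
trimming therefore lowers the expected value by at most
$4\kappa\varphi_i(x)|J|$.

Trimming never raises the payment for an item. If $j\in J$ and $D_j$ does not
occur, both bids win $j$, and trimming saves $x_j-q_j>8\kappa\varphi_i(x)$. So
the expected payment falls by at least $4\kappa\varphi_i(x)|J|$. \qed
\end{proof}

\subsection{The Lottery Pays for the Floor}\label{sec:floor}

\begin{lemma}\label{lem:floor}
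For every bidder $i$, $\E\,u_i(b)\ge\E\,u_i(\tilde x_i,b_{-i})$. Moreover,
$\SW(\mu)\ge w$.
\end{lemma}

\begin{proof}
We compare the bids $b_i\ge\tilde x_i$ against the same $b_{-i}$. Suppose that
$i$ does not own $j$ and $b_{ij}\neq\tilde x_{ij}$. Then $b_{ij}=f_j$, and both
bids lose to the owner. So the outcomes differ only on items that $i$ owns. A
bidder outside $I$ owns nothing, and for her the claim holds with equality.

Let $i\in I$. On an item that she owns, $b_i$ costs at most $f_j+\delta$ more
than $\tilde x_i$. Given the lottery and the sponsor, the expectation of
$f_j+\delta$ is at most $\pi_j+e_j$ for a reserved item, and at most $e_j$ for
any other item. By \eqref{eq:total}, her expected extra payment is at most
\begin{equation}\label{eq:pay}
\E[\pi(A_i)+e(A_i)]+\frac{s_i}{s}\,e(M)\ \le\ \E[\pi(A_i)+e(A_i)]+s_i .
\end{equation}

Next we bound her gain in value. Let $G$ be the event
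$\sum_l\varphi_l(x_l)\le2w$. It is independent of the lottery, and
$\Pr[G]\ge1/2$ by Markov's inequality. On $G$, every trimmed bid on an item $j$
is at most $q_j+16\kappa w<\pi_j$. Hence, on $G$, bidder $i$ bids $f_j+\delta$
on each $j\in A_i$ while all the others bid $f_j$, and she wins all of $A_i$.
Thus
\begin{equation}\label{eq:val}
\E\,v_i(S_i(b_i))\ge\tfrac12\E\,v_i(A_i).
\end{equation}
On the other hand, \eqref{eq:mask} and $\tilde x_i\le x_i$ give
$\E\,v_i(S_i(\tilde x_i))\le\E\,\varphi_i(x_i)$. Her expected gain in value is
therefore at least $\frac12\E v_i(A_i)-\E\varphi_i(x_i)$. By
\eqref{eq:surplus}, this equals the right side of \eqref{eq:pay}, which proves
the first claim.

Summing \eqref{eq:val} over $I$ and using \eqref{eq:total} gives
$\SW(\mu)\ge s\ge w$. \qed
\end{proof}

Since $x_i\sim\sigma_i$ is independent of $b_{-i}$, Lemmas~\ref{lem:trim}
and~\ref{lem:floor} together give (a). Lemma~\ref{lem:floor} gives (b). This
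proves Proposition~\ref{prop:answer}.

\subsection{Completing the Proof}\label{sec:complete}

We use the standard guarantee for exponential weights
\cite[Theorem~2.2]{CL06}. Let $g^1,\dots,g^T$ be functions on a finite set
$\B$ with values in a fixed interval of length $\Delta$. The algorithm computes
a distribution $\sigma^t$ on $\B$ from $g^1,\dots,g^{t-1}$, deterministically,
and for every such sequence
\begin{equation}\label{eq:hedge}
\frac1T\sum_t\E_{x\sim\sigma^t}\,g^t(x)\ \ge\
\max_{x\in\B}\frac1T\sum_tg^t(x)-\Delta\sqrt{\frac{\ln|\B|}{2T}} .
\end{equation}
In particular, $g^t$ may depend on $\sigma^t$.

\medskip
\begin{proofof}{Theorem~\ref{thm:main}}
Run one copy of the algorithm for each bidder. In round $t$ they propose
$\sigma^t_1,\dots,\sigma^t_n$. Let $\mu^t$ be the answer given by
Proposition~\ref{prop:answer}, and give the algorithm of bidder $i$ the function
\[
g_i^t(x)=\E_{b\sim\mu^t}\,u_i(x,b_{-i})\in[-mH,H].
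\]
Let $\bar\mu_T$ be the average of $\mu^1,\dots,\mu^T$. By (a) and
\eqref{eq:hedge}, $\bar\mu_T$ is an $\epsilon_T$-CCE with
$\epsilon_T=(m+1)H\sqrt{\ln|\B|/(2T)}$. By (b),
$\SW(\bar\mu_T)+\Rev(\bar\mu_T)\ge w$.

All these distributions are supported on one finite set of profiles, so they
have a limit point $\mu$ as $T\to\infty$. It is a CCE with
$\SW(\mu)+\Rev(\mu)\ge w$. By \eqref{eq:rev} and Lemma~\ref{lem:lottery},
\[
\SW(\mu)\ \ge\ \frac w2\ =\ \frac\Gamma{18}-\frac{m\delta}2
\ \ge\ \frac{\OPT^*}{192\sqrt m}-m\delta .
\]
\end{proofof}

\medskip
The mediator sometimes makes a bidder buy items that she does not need. This is
acceptable to her in advance, but she might refuse after seeing her own bid.
That is why the proof gives a coarse equilibrium and not a correlated one.

\section{Properties of the Equilibrium}\label{sec:properties}

We show that the equilibrium can be approximated with little communication, and
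that the result extends to continuous bids. In the first statement each bidder
knows only her own valuation and reports as the protocol prescribes. Local
computation is not restricted.

\begin{theorem}\label{thm:comm}
Suppose that $\delta$ and all values are integers of at most $L$ bits, and that
the item by item tie breaking rule is public. Let $0<\gamma<1$ and
$\epsilon=\gamma H$. There is a deterministic protocol that exchanges
$\mathrm{poly}(n,m,L,1/\gamma)$ bits, and whose transcript determines an
$\epsilon$-CCE with welfare at least $\OPT^*/(192\sqrt m)-m\delta-n\epsilon$.
\end{theorem}

\begin{proof}
The bidders announce the numbers $v_i(M)$, which determine $H$. The
configuration linear program can be solved with polynomially many demand
queries of polynomial bit length, giving an optimal $y$ of polynomial support
\cite{BN09}. The bidders announce their values for the sets in this support.
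Now the lottery, the numbers $\E v_i(A_i)$, and $w$ are public.

Each bidder runs her own copy of exponential weights. In round $t$ she replaces
$\sigma_i^t$ by the uniform distribution $\hat\sigma_i^t$ on a list of $K$ bids,
as in \cite{LMM03}. She chooses the list so that
\[
\big|\E_{x\sim\hat\sigma_i^t}\,u_i(x,b_{-i})-\E_{x\sim\sigma_i^t}\,u_i(x,b_{-i})\big|
\le\epsilon/2
\]
for all $b_{-i}$ obeying the bid bound of Proposition~\ref{prop:answer}. Here
$u_i$ is averaged over the seeds. There are $2^{\mathrm{poly}(n,m,L)}$ such
profiles, so by Hoeffding's inequality and a union bound such a list exists
with $K=\mathrm{poly}(n,m,L,1/\gamma)$.

The bidders announce their lists. Then each bidder announces $\varphi_i(x)$,
computed for the product $\hat\sigma^t$, for every $x$ on her list. These are
rational numbers with denominator $K^n$. The announcements determine the answer
$\mu^t$ to $\hat\sigma^t$, so bidder $i$ can compute $g_i^t$ privately.

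By (a), the choice of the lists and \eqref{eq:hedge}, the average $\bar\mu_T$
is an $(\epsilon/2+\epsilon_T)$-CCE. Polynomially many rounds make
$\epsilon_T\le\epsilon/2$. The welfare bound follows from (b) and
\eqref{eq:rev}. \qed
\end{proof}

Since $V\le\OPT$, the additive terms are negligible once $\delta/V$ and
$\gamma$ are small enough inverse polynomials in $n$ and $m$. Nisan
\cite{Nis02} proved that, for every fixed $c>0$, approximating $\OPT$ within
$m^{1/2-c}$ for general valuations and arbitrarily many bidders requires
communication exponential in a power of $m$. So asking for an approximate
coarse equilibrium of the item auctions does not change the best exponent that
polynomial communication can achieve.

\begin{corollary}\label{cor:cont}
Let bids be arbitrary nonnegative reals, and let ties be broken by any rule,
which may depend on all the bids. For every $\epsilon>0$ there is an
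$\epsilon$-CCE with welfare at least $\OPT^*/(200\sqrt m)$.
\end{corollary}

\begin{proof}
We may assume $\OPT^*>0$. Take a small $\delta$, and a CCE $\mu$ from
Theorem~\ref{thm:main} for a fixed priority order. Its welfare is at least
$\OPT^*/(200\sqrt m)$. Draw $b\sim\mu$ and, independently, independent uniform
numbers $U_j\in[0,\sqrt\delta]$. Add $U_j$ to all the bids on item $j$, and add
a further $\delta/2$ to the bid of its winner. The allocation is unchanged,
there is no tie for a highest bid, and each bidder pays at most
$m(\sqrt\delta+\delta)$ more.

Consider a deviation $x$ of bidder $i$. It ties with probability zero, so we
may assume $x_j\le V$ for all $j$. Let $x'_j$ be $\max(x_j-U_j,0)$ rounded up
to a multiple of $\delta$. Then $x'$ is a random deviation in the discrete game
that is independent of $b$. Let $o_j=\max_{l\ne i}b_{lj}$. Except with
probability $2m\sqrt\delta$, we have $|x_j-U_j-o_j|>\delta$ for all $j$. In
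that case $x'$ wins every item that $x$ wins and pays at most $\delta$ more for
it, and any other item that $x'$ wins is free. In the exceptional case the two
utilities differ by at most $(m+1)(V+\delta)$. Since $x'$ is not profitable
against $\mu$, the gain from $x$ tends to $0$ with $\delta$, uniformly in $x$.
\qed
\end{proof}

\section{Nash Equilibria with Maximally Correlated Bids}\label{sec:nash}

A valuation is \emph{subadditive} if $v(S\cup T)\le v(S)+v(T)$ for all $S,T$.
It is \emph{supermodular} if $v(S\cup T)+v(S\cap T)\ge v(S)+v(T)$ for all
$S,T$. Unit demand bidders are subadditive and single minded bidders are
supermodular. In a market made of these two classes, a suitable Nash
equilibrium satisfies an inequality like \eqref{eq:key} without any floor.

\begin{theorem}\label{thm:nash}
Suppose that every bidder is supermodular or subadditive. For every $\delta>0$
and every priority rule, there is a mixed Nash equilibrium with welfare at least
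\[
\frac{\OPT^*}{12\sqrt m}-2m\delta .
\]
\end{theorem}

The {\tt AND}-{\tt OR} game is such a market, so by
Proposition~\ref{prop:lower} the order $\sqrt m$ is tight. Below, a bidder who
belongs to both classes is treated as subadditive only.

\begin{definition}
A mixed strategy is \emph{maximally correlated} if it is the distribution of
$x(U)$, where $U$ is uniform on $[0,1]$ and every coordinate of $x(\cdot)$ is
nondecreasing.
\end{definition}

Every choice of marginal bid distributions is realized by exactly one maximally
correlated strategy. Its joint distribution function is the minimum of the
marginal ones, as in \cite{HKMN12}, so it depends continuously on the marginals.

\begin{lemma}\label{lem:exist}
There is a mixed Nash equilibrium in which every supermodular bidder uses a
maximally correlated strategy.
\end{lemma}

\begin{proof}
Replace a strategy of a supermodular bidder by the maximally correlated one
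with the same marginals. Fix the other bids and the seeds. For each item, the
probability of winning it and the expected payment for it do not change. The
sets that she wins now form a chain. Among random sets with given inclusion
probabilities, a chain maximizes the expectation of a supermodular function
\cite{Lov83}. So the replacement never lowers her utility.

Describe the strategy of each supermodular bidder by its marginals, and let her
play the corresponding maximally correlated strategy on $\B$. Describe the
other bidders by their mixed strategies on $\B$. Map such a profile to the set
of marginals of mixed best responses for each supermodular bidder, and to the
set of mixed best responses for each other bidder. This correspondence has a
closed graph and nonempty convex values, so it has a fixed point by Kakutani's
theorem. At a fixed point, each supermodular bidder has the marginals of a best
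response. By the first paragraph, her strategy is itself a best response. \qed
\end{proof}

\begin{proofof}{Theorem~\ref{thm:nash}}
Take an equilibrium from Lemma~\ref{lem:exist}, with welfare $W$, revenue $R$
and winning bids $P$. The utilities are nonnegative and sum to $W-R$. Let
$\alpha=1/(2\sqrt m)$, and let $r_j$ be the least nonnegative multiple of
$\delta$ with $\Pr[P_j>r_j]\le\alpha$. Then $r(M)\le R/\alpha$. Let $S_i(x)$ be
the set that bidder $i$ wins with the bid $x$, and let
$\psi_i(x)=\E\,v_i(S_i(x))$.

Let $x$ be in the support of bidder $i$, and let $t\ge r_j$ be a multiple of
$\delta$. Let $D$ be the event that another bidder bids more than $t$ on $j$,
so $\Pr[D]\le\alpha\le1/2$. If $x_j>t+\delta$, she could lower $x_j$ to
$t+\delta$. Outside $D$ this saves $x_j-t-\delta$ and changes nothing else. On
$D$ it costs her at most $v_i(S_i(x))$. Since $x$ is a best response, in all
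cases
\begin{equation}\label{eq:lower}
x_j\le t+\delta+2\,\E\big[v_i(S_i(x))\,\one_D\big].
\end{equation}

Suppose that $i$ is subadditive. Following \cite{FFGL13}, let her bid an
independent sample of the vector of highest opposing bids, plus $\delta$ on
each item. By symmetry and subadditivity her expected value is at least
$v_i(M)/2$, and her expected payment is at most $R+m\delta$. Her equilibrium
utility is at most $W-R$, so $v_i(M)\le2(W+m\delta)$. Let $t_j$ be the maximum
of $r_j$ and all bids on $j$ in the supports of subadditive bidders. Applying
\eqref{eq:lower} with $t=r_j$ gives
\[
t_j\le r_j+\delta+4\alpha(W+m\delta).
\]

Now suppose that $i$ is supermodular, and apply \eqref{eq:lower} with $t=t_j$.
Write the bids of the other supermodular bidders as nondecreasing functions of
independent uniform variables $U_l$. The indicator $\one_D$ depends only on
these variables and is nondecreasing in them. For fixed priority orders and
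fixed bids of the subadditive bidders, $v_i(S_i(x))$ is nonincreasing in them.
Harris's inequality \cite{Har60} states that a nondecreasing and a
nonincreasing bounded function of independent variables have nonpositive
covariance. Hence $\E[v_i(S_i(x))\one_D]\le\alpha\psi_i(x)$, and
\[
x_j\le t_j+\delta+2\alpha\,\psi_i(x).
\]

For the equilibrium bids $x_1,\dots,x_n$ we have $\E\sum_i\psi_i(x_i)=W$, so
this sum is at most $2W$ with probability at least $1/2$. In that event, on
every item $j$, all bids are below $\pi_j$, the least multiple of $\delta$ that
exceeds $r_j+2\delta+8\alpha(W+m\delta)$.

Bidder $i$ can choose a set $S$ with probability $y_{i,S}$, and bid $\pi$ on
$S$ and zero elsewhere. This earns her at least
$\sum_Sy_{i,S}\,(v_i(S)/2-\pi(S))$. Summing over the bidders gives
$W-R\ge\OPT^*/2-\pi(M)$. Therefore
\begin{align*}
\OPT^*&\le2(W-R)+4\sqrt m\,R+6m\delta+8\sqrt m\,(W+m\delta)\\
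&\le12\sqrt m\,W+14\,m^{3/2}\delta ,
\end{align*}
and the theorem follows.
\end{proofof}

\end{document}
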